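# Sparse Perturbations without Exploration: Two Derivatives Suffice, and No Fewer

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja, Hartford and Bengio identify latent variables from sparse perturbations when every scene, or every neighborhood of a scene, receives all the perturbations. They ask what can be done without this coverage. We show that it can be dropped, and we determine the smoothness this requires. For generic perturbation magnitudes, data from any policy, including a deterministic one, force every $C^2$ encoder that fits them to be affine in the latents. The policy only has to return to a bounded region and keep moving each latent. Our main lower bound shows that $C^2$ cannot be replaced by $C^{1,\alpha}$ for any $\alpha<1$. With finitely many generic perturbations, we construct a deterministic policy and a $C^{1,\alpha}$ encoder that fits the data exactly and entangles the latents, even though the learner knows the perturbations. For one latent and $m$ perturbations, the critical smoothness lies between $2-O(\log m/m)$ and $2-1/m$.

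## 1 Introduction

Watch a thermostat for a winter. It heats when the room is cold and idles when the room is warm, and you never see what the other action would have done. Logs from a trained agent often look the same. An agent that keeps several balls near their targets pushes one ball at a time, so its actions are sparse, but each scene determines which push it receives. Can such data reveal the positions of the balls?

The theory of Ahuja et al. (2022a) does not cover this case. It needs all the perturbations near every scene, an analytic relation between true and estimated latents, and a further regularity condition on that relation. The first question in their discussion is how to remove the coverage requirement. We make the following contributions.

- We show that no exploration is needed. For every sparsity pattern and almost all magnitudes, any recurrent policy that keeps moving each latent gives affine identification among $C^2$ encoders. Sparsity then gives blockwise or componentwise identification.
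- We show that this smoothness is optimal on the Hölder scale. For every $\alpha<1$, identification fails in $C^{1,\alpha}$ for a non-null set of magnitudes.
- We show that the number of perturbations in the counterexample is optimal, up to a logarithmic factor, in dimension one.

## 2 Related works

The closest work is Ahuja et al. (2022a), whose objective and linear-algebra step we reuse. It builds on Ahuja et al. (2022b), who identify latents up to the equivariances of their mechanisms. Locatello et al. (2020) and Brehmer et al. (2022) use pairs in which a scene can receive many different interventions. The sufficient-influence conditions of Lachapelle et al. (2024) compare the effects of different actions at the same latent state.

Recent work on logged data also relies on variation in the action given the state. Lachapelle (2025) gives deterministic policies as an example in which latent action learning degenerates. Schur (2026) uses diverse demonstrators, and Zhang et al. (2026) tie the identification of controlled world models to conditional action excitation. These models differ from ours, in which actions are translations and the policy needs no randomness. A classical parallel is that switching among regulators can make a linear system identifiable in closed loop (Söderström et al., 1976).

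A deterministic policy defines a piecewise translation (Boshernitzan and Kornfeld, 1995). With $d+1$ pieces such a map factors onto a torus rotation (see Volk, 2017), but this tool is lost with more pieces. For interval exchanges, equations like our learning identity have rough Hölder solutions (Marmi and Yoccoz, 2016). We know of no earlier rigidity theorem for arbitrary policies, nor of counterexamples with nearly two derivatives.

Our positive result uses a lemma of Hartman and Nirenberg (1959). The counterexample follows the general plan of successive periodic approximation (Anosov and Katok, 1970). Its final interpolation estimate is the one used for $C^{1,\alpha}$ isometric embeddings (Conti et al., 2012).

## 3 Latent identification under an arbitrary policy

**Data generation process.** Let $\Delta=[\delta_1,\dots,\delta_m]\in\mathbb R^{d\times m}$ collect the unknown nonzero perturbations, and let $g$ be the unknown injective decoder.

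**Assumption 1.** *The initial latent $z_0$ has a density and full support in $\mathbb R^d$, and*
$$z_{t+1}=z_t+\delta_{k_t},\qquad x_t=g(z_t).$$
*The labels $k_t$ are arbitrary random variables with values in $\{1,\dots,m\}$.*

The labels may depend on the scene, the history or hidden variables. A *deterministic policy* sets $k_t=\pi(z_t)$ for a Borel map $\pi$.

**Assumption 2.** *The nonzero entries of $\Delta$ are algebraically independent over $\mathbb Q$.*

For each sparsity pattern, this holds for almost all magnitudes.

**Assumption 3.** *Almost surely, $\liminf_t|z_t|<\infty$ and every latent is changed infinitely often.*

For example, give each ball coordinate one positive and one negative push of generic sizes. Let the agent always push the coordinate farthest from zero toward zero. This deterministic policy satisfies Assumption 3 (see Section A.3).

**Learning objective.** The learner chooses an encoder $f$ and guesses $\Delta'=[\delta_1',\dots,\delta_m']$ such that, almost surely,
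$$f(x_{t+1})=f(x_t)+\delta'_{k_t}\quad\text{for all }t.\tag{1}$$
We write $\hat z=a(z)$ with $a=f\circ g$. Smoothness of the encoder always means smoothness of $a$, and $C^{1,\alpha}$ means that the derivative is locally $\alpha$-Hölder. If the policy is deterministic and $z_0$ has a positive density, the case $t=0$ of (1) implies the others. Pairs of frames, with one perturbation per scene, then suffice.

### 3.1 Twice differentiable encoders

**Theorem 1.** *Under Assumptions 1–3, every $C^2$ solution of (1) has the form $\hat z=Az+c$. If the guesses for the perturbations that occur span $\mathbb R^d$, then $A$ is invertible.*

All proofs are in the Appendix. The idea is that the gradient and Hessian of each component of $a$ are constant along trajectories. A nonzero Hessian would confine the returns of some trajectory to a hyperplane, which generic magnitudes forbid.

Assumptions 2 and 3 cannot be removed, even for analytic encoders:

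- If $\Delta$ has integer entries, then $z+\epsilon\sin(2\pi z_1)e_1$ solves (1).
- If $d=1$ and the agent escapes by always playing $\delta_1$, then $z+\epsilon\sin(2\pi z/\delta_1)$ solves it.
- If the second latent never moves, then $z+\sin(z_2)e_1$ solves it.

We next use sparsity. Call a block $\mathcal B\subseteq\{1,\dots,d\}$ *resolved* if some perturbations that occur span $\mathbb R^{\mathcal B}$ and their guesses are supported on a common set of $|\mathcal B|$ coordinates.

**Corollary 1.** *In Theorem 1, suppose that $A$ is invertible and that $\{1,\dots,d\}$ is partitioned into sets that are intersections of resolved blocks. Then the latents are identified up to permutation and invertible affine maps within those sets.*

This covers the one-sparse, non-overlapping and overlapping designs of Ahuja et al. (2022a). For the ball-pushing agent, one-sparse guesses that span $\mathbb R^d$ recover every coordinate up to permutation, scaling and offset.

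### 3.2 Encoders with fewer than two derivatives

**Theorem 2.** *For each $\alpha\in(0,1)$ there is an $m_0=O\big(\frac1{1-\alpha}\log\frac2{1-\alpha}\big)$ with the following property. In each case below, for a set of magnitudes that is not Lebesgue-null, there are a deterministic policy satisfying Assumption 3 and a non-affine $C^{1,\alpha}$ diffeomorphism $a$ solving (1).*

*(i) For $d\ge1$, there are $m_0+2(d-1)$ perturbations, and all perturbations and guesses are one-sparse.*

*(ii) For $d\ge3$, there are $m_0$ perturbations on the block $\{1,2\}$ and two one-sparse perturbations on each other latent. The guesses are exact, $\Delta'=\Delta$, and*
$$a(z)=z+\big(z_2-F(z_1)\big)(e_3+\dots+e_d)$$
*for a non-affine function $F$.*

Because the set is not null, no almost-everywhere condition on the magnitudes excludes these examples. In case (ii), the first ball leaks into the estimated position of every other ball. No other objective can repair this within the class $C^{1,\alpha}$: the model with latents $a(z_t)$ and decoder $g\circ a^{-1}$ has the same perturbations and produces the same labeled observations.

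The number of perturbations has to grow as $\alpha$ approaches one.

**Theorem 3.** *Let $d=1$ and let Assumptions 1 and 2 hold. Suppose that the trajectories starting in any bounded set stay in a common bounded set. If $\alpha>1-1/m$, then every $C^{1,\alpha}$ solution of (1) is affine.*

For $d=1$, the policy in Theorem 2(i) has this boundedness property. The critical smoothness with $m$ perturbations therefore lies between $2-O(\log m/m)$ and $2-1/m$.

## 4 Discussion and limitations

Recurrence can replace exploration, and two derivatives are the least smoothness on the Hölder scale that works for every number of perturbations. Our results concern exact population identities and give no finite-sample guarantee. Assumption 2 excludes exactly opposite actions, which would let an agent shuttle between two scenes forever. The policies in Theorem 2 are Borel but intricate, and policies with finitely many polyhedral regions may need less smoothness. The exact exponent for fixed $m$ and $d$ remains open.

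## Appendix

Section A.1 proves Theorem 1 and its corollary, and Section A.2 proves Theorem 3. Section A.3 reduces Theorem 2 to a one-dimensional construction, which is carried out in Section A.4.

### A.1 Proofs of Theorem 1 and Corollary 1

**Lemma 1** (Hartman and Nirenberg). *Let $\phi$ be $C^2$, with a Hessian of constant rank $\nu\ge1$ near $z_*$. Then, near $z_*$, the set $\{\nabla\phi=\nabla\phi(z_*)\}$ lies in an affine subspace of dimension $d-\nu$.*

*Proof.* Choose orthonormal coordinates $(u,v)\in\mathbb R^\nu\times\mathbb R^{d-\nu}$ with $\phi_{uu}(z_*)$ invertible. Then $(p,v)=(\phi_u,v)$ is a local $C^1$ chart, which we restrict to a product of balls. In this chart $\nabla\phi=(p,w(p,v))$. This map has rank $\nu$, so $w=w(p)$.

The function $\psi=\phi-p\cdot u$ satisfies $\psi_p=-u$ and $\psi_v=w(p)$. Hence $\psi=w(p)\cdot v+b(p)$, and $u=-Dw(p)^{\mathsf T}v-\nabla b(p)$. For fixed $p$, this is affine in $v$. ∎

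**Lemma 2.** *Under Assumption 2, let $\mathcal Q\subseteq\mathbb Z^m$ be such that $\Delta\mathcal Q$ is bounded and does not span $\mathbb R^d$. Then there is a latent $j$ such that $q_k$ is bounded on $\mathcal Q$ whenever $\Delta_{jk}\ne0$.*

*Proof.* Let $\mathbb K\subset\mathbb R$ be the field generated by the entries of $\Delta$. Rank is unchanged by field extension, so some nonzero $\xi\in\mathbb K^d$ satisfies $\xi^{\mathsf T}\Delta q=0$ on $\mathcal Q$. Fix $j$ with $\xi_j\neq0$. By Assumption 2, $\mathbb K$ is a field of rational functions in the nonzero entries. Applying $\partial=\partial/\partial\Delta_{jk}$ gives
$$\xi_jq_k=-(\partial\xi)^{\mathsf T}\Delta q.$$
The right side is bounded, since $\partial\xi$ is a fixed real vector. ∎

*Proof of Theorem 1.* Let $\phi=a_i$ and $u_k(z)=\phi(z+\delta_k)-\phi(z)-\Delta'_{ik}$. The gradient of a $C^1$ function vanishes almost everywhere on its zero set, because the remaining zeros form a hypersurface. Applying this twice, $\nabla u_k$ and $\nabla^2u_k$ vanish almost everywhere on $\{u_k=0\}$.

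Each $z_t$ lies in $z_0+\Delta\mathbb Z^m$, so it almost surely avoids any given null set. By (1), $\nabla\phi$ and $\nabla^2\phi$ are therefore almost surely constant along the trajectory.

Suppose that the maximal rank $\nu$ of $\nabla^2\phi$ is positive. The set $U$ on which it is attained is open. Hence some trajectory starts in $U$ and has all the almost-sure properties above, including those in Assumption 3. Let $z_*$ be an accumulation point of this trajectory. By continuity, $z_*$ has the same gradient and Hessian as $z_0$, so $z_*\in U$.

By Lemma 1, an infinite subsequence $z_{t_1},z_{t_2},\dots$ lies in a bounded part of a hyperplane. Let $q^{(n)}$ count the uses of each perturbation between times $t_1$ and $t_n$, so that $\Delta q^{(n)}=z_{t_n}-z_{t_1}$. By Lemma 2, some latent is changed only finitely often. This contradicts Assumption 3, so $\nabla^2\phi=0$.

Thus $a(z)=Az+c$, and (1) gives $A\delta_k=\delta_k'$ for every perturbation that occurs. If these guesses span $\mathbb R^d$, then $A$ is invertible. ∎

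*Proof of Corollary 1.* For a resolved block $\mathcal B$, comparing dimensions shows that $A\mathbb R^{\mathcal B}$ is a coordinate subspace. An invertible map preserves intersections and direct sums. So the sets of the partition are sent to coordinate subspaces on disjoint sets of coordinates. ∎

### A.2 Proof of Theorem 3

Suppose that the derivative $a'$ is not constant on a compact interval $I$. Let $I_1$ be a compact interval containing the trajectories that start in $I$. As in Section A.1, a dense set of points of $I$ start infinite paths in $I_1$ along which (1) holds and $a'$ is constant. By continuity and a diagonal argument on the labels, every point of $I$ starts such a path.

Cut $I_1$ into $O(1/\rho)$ intervals of length at most $\rho$. The image of each under $a'$ has length $O(\rho^\alpha)$. So at least half of the values $y\in a'(I)$, by measure, are taken on at most $n=O(\rho^{\alpha-1})$ of these intervals.

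For such a value, a path with $a'=y$ revisits an interval within $n$ steps. The count vector $q$ of this return satisfies $0<|q|_1\le n$, and $0<|\Delta q|\le\rho$ by Assumption 2. By (1) and the mean value theorem,
$$y=\frac{\Delta'q}{\Delta q}+O(\rho^\alpha).$$
For small $\rho$, the last entry of $q$ is determined by the others, so there are $O(n^{m-1})$ possible vectors $q$. Hence $|a'(I)|=O(\rho^{\alpha-(m-1)(1-\alpha)})$. This tends to zero with $\rho$, a contradiction. ∎

### A.3 Proof of Theorem 2

From here on, $x$ is a real variable. For $v=(v^1,v^2)\in\mathbb R^2$, put
$$\tau_vF(x)=F(x+v^1)-v^2,$$
so that $\tau_v\tau_w=\tau_{v+w}$. We abbreviate $x+v^1$ to $x+v$, and likewise for intervals.

**Proposition 1.** *For some $m_0$ of the size stated in Theorem 2, a non-null set of lists $(\gamma_k)\in(\mathbb R^2)^{m_0}$ has the following property. There are an $F\in C^{1,\alpha}(\mathbb R)$ with bounded derivative and a Borel map $\pi$ such that $F(x)=\tau_{\gamma_{\pi(x)}}F(x)$ for all $x$. The orbits of $x\mapsto x+\gamma_{\pi(x)}$ from any bounded set stay in a common bounded set.*

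*Proof of Theorem 2.* Discarding a null set, we take all magnitudes to be algebraically independent. Bounded orbits need at least two of the vectors $\gamma_k$. These have different slopes, so $F$ is not affine.

In case (i), let $z_1$ move by $\gamma^1_{\pi(z_1)}$. Set $a(z)=z+\epsilon F(z_1)e_1$ for a small $\epsilon>0$, with guesses $(\gamma_k^1+\epsilon\gamma_k^2)e_1$. In case (ii), let $(z_1,z_2)$ move by $\gamma_{\pi(z_1)}$. Then $z_2-F(z_1)$ is conserved, so $z_2$ stays bounded and the stated triangular map $a$ solves (1).

Give each remaining latent a positive and a negative push, guessed exactly and applied toward zero. Its orbit is eventually that of an irrational rotation of an interval around zero.

It remains to choose which subsystem moves. Give each one a positive Borel score whose lower limit along its own orbit is zero. One such score is the distance from its first coordinate to the lower limit of that coordinate's orbit, replaced by $1$ when it vanishes. It vanishes at most once along an orbit, since orbits never repeat.

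Always move the subsystem with the largest score, breaking ties by index. Suppose that one subsystem stops moving, with final score $\sigma>0$. Any subsystem that moves infinitely often eventually has a score below $\sigma$ and is never moved again, which is absurd. So Assumption 3 holds. ∎

With the scores $|z_j|$, which are almost surely positive, the same argument verifies the example in Section 3.

### A.4 Proof of Proposition 1

We make $F$ periodic on a long interval, so that points slide into one last period, and we cut this period into many short intervals. Copies of $F$ stored elsewhere let each short interval simulate much smaller moves adapted to its own slope. This reproduces the problem at a smaller scale. Step 1 sets up the recursion, Steps 2–4 construct it, and Step 5 takes the limit.

#### Step 1: Zones, layouts and fillings

The *jet* of a function at a point is its value and its derivative there. A *zone* consists of:

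- an interval $I=[b_0,b_1]$, with a compact *work interval* $W$ in its interior;
- finitely many *marks* in $I\setminus W$, each with a prescribed jet;
- *moves* $\gamma_0,\dots,\gamma_R\in\mathbb R^2$, where we write $\omega=\gamma_0$ and $J=\gamma_R$, and $\omega^1>0$.

Its *left part* is $[b_0,\max W]$, and its *right part* is $[\min W,b_1]$.

A *layout* of a zone consists of:

- a smooth function $\Phi$ on $\mathbb R$ with $\tau_\omega\Phi=\Phi$;
- an $\omega$-periodic tiling of $\mathbb R$ by zones, called *children*, whose endpoints are marks and whose prescribed jets are those of $\Phi$;
- finitely many disjoint compact intervals $C\subset W$, called *cells*, each with a vector $v_C$ and a move $\gamma_C$ among $\gamma_1,\dots,\gamma_{R-1}$.

The leftmost cell $T=[s,s^*]$ must be longer than $\omega^1$, with $v_T=0$ and $\gamma_T=\gamma_2$. We require $[s,b_1]+J\subseteq[b_0,s]$ and the following four conditions, in which primes refer to a child.

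**(L1)** For $C\ne T$, either $C+\gamma_C\subseteq[b_0,s]$ and $v_C=\gamma_C$, or $C+\gamma_C$ lies in a cell $C^+\neq T$ and $v_C=\gamma_C+v_{C^+}$.

**(L2)** At each endpoint $x$ of a cell $C$, the functions $\tau_{v_C}\Phi$ and $\tau_J\Phi$ have the same jet, and $x+v_C$ and $x+J$ are marks of children. At a mark $x<s$ of the zone, $\Phi$ has the prescribed jet, and $x$ is a mark of a child. At a mark $x>s$, $\tau_J\Phi$ has the prescribed jet, and $x+J$ is a mark of a child.

**(L3)** The points $s$ and $s^*$ are interior to right parts of children. For each child that meets $T$, let $I_0$ be its left part and let $I_1=\dots=I_{R'}$ be its right part. With congruences taken modulo $\mathbb Z\omega$:

- For $1\le c\le R'$, the *slot* $I_c+c\gamma_2$ is interior to a cell with $v_C\equiv J'-c\gamma_2$. The move of this cell is $\gamma_2$ if $c<R'$, and $\gamma_1$ if $c=R'$.
- For $0\le c\le R'$, the interval $I_c+c\gamma_2+\gamma_1$ lies in a cell that contains no slot and has $v_C\equiv\gamma_c'-c\gamma_2-\gamma_1$.

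**(L4)** The slots are disjoint from each other and from $T$. If $x\in C\neq T$ and $x+\gamma_C$ lies in the slot $I_c+c\gamma_2$, then $c\ge2$ and $x\in I_c+(c-1)\gamma_2$.

Given a layout, a *filling* consists of $C^{1,1}$ functions $F$ on $I$ and $H_1,\dots,H_R$ on $[s,b_1]$. We require that $F$ has the prescribed jets, that $H_1=F$ and $H_R=\tau_JF$, and that the $H_i$ share a jet at $s$ and share a jet at $b_1$. The filling has *defect at most $\eta$* if:

- $|F-\tau_\omega F|\le\eta$ on $[b_0,s]$;
- for $x\in[s,b_1]$ and $1\le i<R$, the value $H_i(x)$ is within $\eta$ of either $H_{i+1}(x)$ or $\tau_{\gamma_i}F(x)$, with $x+\gamma_i\in I$ in the second case.

Going down the list $H_1,\dots,H_R$ shows that every $x\in I$ then has a move $\gamma$ with
$$x+\gamma\in I,\qquad |F(x)-\tau_\gamma F(x)|\le R\eta.\tag{2}$$

The *initial filling* has $F=\Phi$ on $[b_0,s]$ and $F=H_i=\tau_J\Phi$ on $[s,b_1]$. Its defect is at most $\|\Phi-\tau_J\Phi\|_\infty$.

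**Lemma 3.** *Suppose that a zone has a layout, and that its children have layouts and fillings of defect at most $\eta$, chosen $\omega$-periodically. Then the zone has a filling of defect at most $\eta$. Its functions are made of finitely many translated pieces of the children's functions, by a rule that depends only on the layouts.*

*Proof.* Join the children's functions $F$ into a function $\Phi^*$ on $\mathbb R$. It is $C^{1,1}$, satisfies $\tau_\omega\Phi^*=\Phi^*$, and has the jets of $\Phi$ at all marks of children. So (L2) holds for $\Phi^*$.

Set $F=\Phi^*$ on $[b_0,s^*]$, $F=\tau_{v_C}\Phi^*$ on each cell $C$, and $F=\tau_J\Phi^*$ elsewhere. In each slot, overwrite $F$ on $[s',b_1']+c\gamma_2$ by $\tau_{-c\gamma_2}H_c'$, where $H_c'$ is the child's $c$-th function. The pieces join with matching jets by (L2), (L3) and the endpoint conditions on $H_c'$.

Put $H_1=F$. For $i\ge2$, set $H_i=\tau_{\gamma_C}F$ on the cells whose move has index at least $i$, and $H_i=\tau_J\Phi^*$ elsewhere. By (L1) and (L4), $\tau_{\gamma_C}F=F$ on each $C\ne T$ outside the overwritten parts. Near the endpoints of $T$, we have $\tau_{\gamma_2}F=H_1'=\Phi^*$. Hence these pieces also join with matching jets, and we have a filling.

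The defect conditions hold exactly on $[b_0,s]$ and for $i\ge2$. For $i=1$, they hold exactly outside $T$ and the overwritten parts.

On the overwritten part of slot $c<R'$, the functions $F$, $H_2$ and $\tau_{\gamma_1}F$ are the images under $\tau_{-c\gamma_2}$ of $H_c'$, $H_{c+1}'$ and $\tau_{\gamma_c'}\Phi^*$. So the child's condition applies. On slot $R'$, we have $F=\tau_{\gamma_1}F$.

Finally, let $x\in T$. If $x\ge s'$ in its child, then $F(x)=H_2(x)$. Otherwise $F(x)$ is within $\eta$ of $\tau_{\omega'}\Phi^*(x)=\tau_{\gamma_1}F(x)$. ∎

#### Step 2: Arithmetic

Take the least integer $\kappa\ge2$ for which
$$P=2^\kappa,\qquad \mu=P/4,\qquad E=8+16\kappa\qquad\text{satisfy}\qquad \mu(1-\alpha)>4E.\tag{3}$$
Put $M=56\mu+4$ and $m_0=M+5$, which has the claimed size. Below, $N$ is a sufficiently large power of $4$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\kappa$ and on the matrix $D$ of the next lemma.

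We use two facts about the successive minima $\theta_1\le\dots\le\theta_M$ of a norm with respect to $\mathbb Z^M$ (Cassels, 1959, Chapters V and VIII). By Minkowski's second theorem, $\prod_i\theta_i$ times the volume of the unit ball lies in $[2^M/M!,\,2^M]$. By Mahler's lemma, $\mathbb Z^M$ has a basis with $\|u_i\|\le M\theta_i$.

**Lemma 4.** *For almost every $D\in\mathbb R^{2\times M}$ and all large $N$, the following hold.*

*(a) Every point of norm at most $2$ is within $O(N^{-7\mu})$ of some $Dq$ with $q\in\mathbb Z^M$ and $|q|\lesssim N^{1/4}$.*

*(b) Let $B$ be a $2\times2$ matrix with $\|B^{-1}\|\le N^{3\mu}$, and let $\lambda\ge N^{-4\mu}$. There are $u_1,\dots,u_M\in\mathbb Z^M$ with $|u_i|\lesssim N^{1/4}$ and $|B^{-1}Du_i|\lesssim\lambda$ such that every $q\in\mathbb Z^M$ with $|q|\le N^{3/4}$ and $|B^{-1}Dq|\le N^{1/2}\lambda$ is a sum of $N$ vectors from $\{0,\pm u_1,\dots,\pm u_M\}$.*

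*Proof.* Put $\zeta=(M-2)/2=28\mu+1$. Within a bounded set of matrices, those with $|Dq|\le|q|^{-\zeta-\epsilon}$ have measure $O(|q|^{-M-2\epsilon})$. By Borel–Cantelli, almost every $D$ has rank two, is injective on $\mathbb Z^M$, and satisfies $|Dq|\ge|q|^{-\zeta-o(1)}$.

The unit ball of the norm $\max(|q|/t,\,t^\zeta|Dq|)$ has volume of order one, and its first minimum is at least $t^{-o(1)}$. By Minkowski's theorem, its last minimum is at most $t^{o(1)}$. Taking $t=N^{1/4-\epsilon}$ with $\epsilon$ small gives $M$ independent integer vectors with $|q|\le N^{1/4}$ and $|Dq|\le N^{-7\mu}$.

For (a), expand a bounded real preimage of the point in these vectors and round the coefficients.

For (b), use the norm $\|q\|=\max(N^{-1/4}|q|,\,|B^{-1}Dq|/\lambda)$, whose minima lie in $[N^{-1/4},1]$. Take Mahler's basis and write $q=\sum_i n_iu_i$. The unit ball has volume $\lesssim1/\prod_l\|u_l\|$. It contains the cross-polytope spanned by $q/\|q\|$ and the vectors $u_l/\|u_l\|$ with $l\neq i$. Comparing volumes gives $|n_i|\lesssim\|q\|/\|u_i\|\le N^{3/4}$. Hence $\sum_i|n_i|\le N$. ∎

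#### Step 3: Zones that reproduce themselves

Fix such a $D$. At level $N$, define
$$\ell=N^{-\mu},\qquad w_j=\ell^{1-2^{-j}}\ \ (0\le j<\kappa),\qquad w_\kappa=\ell,$$
$$\Lambda_j=N^{8+16j},\qquad \lambda_j=\Lambda_{j-1}w_{j-1}\ell.$$
The $w_j$ are powers of two. By (3), for $1\le j\le\kappa$,
$$w_j\le\ell^{1/2}\le\Lambda_\kappa^{-2},\qquad N^8\ell^2\le\lambda_j\le N^{1/2}\Lambda_{j-1}w_j^2\le N^{-4}w_j.\tag{4}$$

Put $Q=4P$ and $V=Q(R+1)$. Let $\mathcal N$ be the list of the following integers:

- $P$, $Q$ and $P/2-2N^2$;
- $iV+n$, for $i\in\{1,2,3\}$ and $|n|\le P$;
- $-V(2\kappa N+3+i)-1$, for $i\in\{0,1\}$.

The length of this list depends only on $\kappa$. We can therefore define $R$ by $R+1=|\mathcal N|(2M\kappa+1)$.

A *frame* is an affine coordinate system on the plane whose map to the original coordinates has linear part
$$B=\begin{pmatrix}\rho&0\\ \beta\rho&K\rho^2\end{pmatrix},\qquad \rho,K>0.$$
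Graphs transform by the affine map, and moves by its linear part. This preserves the notion of a layout.

A zone is *standard of level $N$* if it has a frame with $\|B\|\le1$ and $\|B^{-1}\|\le N^{3\mu}$ in which the following hold.

- $I=[0,L]$ with $|L-4N^2|\le1$, and $W=[3N^2,3N^2+N^{5/4}]$.
- The marks are $1/N$-separated modulo $1$, and their jets are bounded by $N^5$.
- The moves are the vectors $\langle n\rangle+e$ with $n\in\mathcal N$, where $|\langle n\rangle-(n,0)|\le N^{-3\mu}$. The *correction* $e$ is zero or one of the vectors $\pm B^{-1}Du_i$ given by Lemma 4(b) for $\lambda_1,\dots,\lambda_\kappa$.
- The moves are listed in a fixed order, with $\omega=\langle P\rangle=(P,0)$, $\gamma_1=\langle2V\rangle$, $\gamma_2=\langle Q\rangle$ and $J=\langle P/2-2N^2\rangle$.

**Lemma 5.** *A standard zone of level $N$ has a layout whose children are standard of level $N^2$. In its frame, $\|\Phi\|_\infty,\|\Phi'\|_\infty\le N^8$ and $\|\Phi''\|_\infty\le N^E$. The children's frames satisfy*
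$$\rho_{\rm child}\le\rho N^{-\mu},\qquad K_{\rm child}=KN^E,\qquad|\beta_{\rm child}-\beta|\lesssim K\rho N^8.$$

*Proof.* Work in the frame. Put $\tilde D=B^{-1}D$ and $r=\ell/(4N^4+\frac12)$.

**The children.** Call $x$, for each mark to the left of $W$, and $x+J$, for each mark to its right, the *inherited points*. There are at most $N$ of them, and they are $1/(2N)$-separated modulo $1$. Using bumps of radius $1/(5N)$, choose a $1$-periodic $\Phi_0$ with the jets that (L2) requires at these points. Then $\|\Phi_0\|_\infty,\|\Phi_0'\|_\infty\lesssim N^6$ and $\|\Phi_0''\|_\infty\le\Lambda_0$.

Take a translate of the dyadic grid, and call its intervals of length $w_j$ the *blocks of depth $j$*. The blocks of depth $\kappa$ will be the children.

Call a point *admissible* if it meets two conditions. Its distance from the left endpoint of its child is outside $r[3N^4-1,\,3N^4+N^{5/2}+1]$, and it is $2r/N^2$-separated modulo $r$ from both endpoints. The inadmissible points occupy a fraction $O(N^{-3/2})$ of each child. By a union bound, we can translate the grid so that all inherited points are admissible.

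Color the blocks of each depth $j<\kappa$ alternately $0$ and $1$. Give the children color $0$.

**The cells.** The endpoints of $T$ will lie in the last tenths of the children containing $3N^2+1$ and $3N^2+P+2$. This determines which blocks meet $T$.

We arrange the other cells in columns $0\le c\le R$ and rows $0\le i\le\kappa N+1$. Rows $(\kappa-j)N+1,\dots,(\kappa-j+1)N$ have depth $j$. Row $0$ has depth $\kappa$, and the last row has depth $1$.

For each $(c,i)\ne(0,0)$ and each block $Y$ of the row's depth $j$ that meets $T$, there is a cell $(c,i,Y)$. Its *position* is
$$Qc+V\big(2i+\operatorname{color}(Y)\big)+o_j,\qquad\text{where }o_j=2^{j-1}\text{ for }j<\kappa,\text{ and }o_\kappa=0.$$
Its *base* is $Y$ if $j<\kappa$, and the part $I_c$ of $Y$ if $j=\kappa$.

The cell is its base, translated by its position and extended at each end by a margin. Each margin will be chosen in the *window*
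$$[\,3(c+i)\varepsilon_j,\ (3(c+i)+1)\varepsilon_j\,],\qquad\varepsilon_j=w_j/(200\kappa N).$$
We also give each endpoint of $T$ a window of length $\varepsilon_\kappa$, inside its prescribed tenth.

The cells are disjoint. Distinct positions differ by at least $3P$, and all bases lie in one interval of length $2P$. Bases with the same position are at least $w_j/5$ apart, while margins are at most $w_j/50$. Positions are at least $Q$ and are $O(N)$, so the cells lie in $W$, to the right of $T$.

In the first and last rows, a cell with $c<R$ has successor $(c+1,i,Y)$. The cell $(R,\kappa N+1,Y)$ exits to position $-Q$. Every other cell has successor $(c,i+1,Y^+)$, where $Y^+\supseteq Y$.

The move of a cell is $\langle n\rangle$, where $n\in\mathcal N$ is the change of position. In rows $1,\dots,\kappa N$, we add a correction of size $O(\lambda_j)$, chosen below. Let $v_C$ be the sum of the moves from $C$ through the exit. The margin grows by at least $2\varepsilon_j$ at each step, and $\lambda_j=o(\varepsilon_j)$ by (4). This gives (L1), (L4) and the inclusions in (L3).

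We now treat the depths $j=1,\dots,\kappa$ in order. At depth $j$ we choose corrections, then endpoints, and then a $2^j$-periodic function $\Phi_j$ satisfying
$$\|\Phi_j''\|_\infty\le\Lambda_j,\qquad \|\Phi_j-\Phi_{j-1}\|_{C^1}\le\Lambda_jw_j\le1.\tag{5}$$

**The corrections at depth $j$.** Let $n_c$ be the integer attached to move $c$ of a standard zone of level $N^2$. Then $|n_cr|\le\ell$. For a block $Y$ of depth $j$, let $\beta_Y$ be the value of $\Phi_{j-1}'$ at its center. We choose integer vectors $q(c,Y)$, periodically in $Y$ with period $P$, such that
$$|q(c,Y)|\lesssim N^{1/2},\qquad \tilde Dq(c,Y)=n_cr\,(1,\beta_Y)+O(N^8\ell^2).\tag{6}$$
For $j<\kappa$, they come from Lemma 4(a).

For $j=\kappa$, we also construct the frame and moves of the child $Y$. Let $y$ be the sum of $4\omega+c\gamma_2+\gamma_1$ and the uncorrected moves from $(c,1,Y)$ through the exit. The last row contributes $(R-c)\gamma_2$, so $y$ does not depend on $c$. The integer parts cancel, so $|y|\lesssim N^{1-3\mu}$.

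By Lemma 4(a) at level $N^2$, the vectors $y+\tilde Dq$ with $|q|\lesssim N^{1/2}$ approximate every point of the frame's unit ball. The error is $O(N^{-14\mu})$ in the original coordinates. Choose such a vector $\omega'=Pr_*(1,\beta_*)$ approximating $Pr(1,\beta_Y)$. Then $r_*-r$ and $\beta_*-\beta_Y$ are $O(N^{-9\mu})$.

Give the child the frame with linear part $BB_*$, where
$$B_*=\begin{pmatrix}r_*&0\\ \beta_*r_*&\Lambda_\kappa r_*^2\end{pmatrix}.$$
Its origin is the point of the final graph of $\Phi$ above the left endpoint of $Y$. We have $\|B_*\|\lesssim N^8r$ and $\|B_*^{-1}\|\le N^{3\mu}$, and all the required frame bounds follow. This frame also fixes the child's work interval and parts.

Choose the child's other vectors $\langle n\rangle$ in the form $y+\tilde Dq$, approximating $n\omega'/P$. Their errors in the child's frame are $O(N^{-8\mu})$, which is below $(N^2)^{-3\mu}$. Take the child's corrections from Lemma 4(b) at level $N^2$. By (4) at that level, they have size $O(\ell)$ in the child's frame, and hence $O(N^8\ell^2)$ in ours. Every move of the child now has the form
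$$\gamma_c'=y+\tilde Dq(c,Y),\tag{7}$$
and (6) holds.

Return to a general $j$. Let $\bar Y\supset Y$ be the block of depth $j-1$, with the convention $q(c,\bar Y)=0$ when $j=1$. By (5) at the previous depth and (6),
$$\big|\tilde D\big(q(c,Y)-q(c,\bar Y)\big)\big|\lesssim\Lambda_{j-1}w_{j-1}\ell=\lambda_j.$$
By Lemma 4(b), this vector is a sum of $N$ corrections of size $O(\lambda_j)$. Assign them to the $N$ cells $(c,i,Y)$ with $1\le i\le\kappa N$. These sums telescope along each column, so (7) gives
$$c\gamma_2+\gamma_1+v_{(c,1,Y)}=\gamma_c'-4\omega$$
for each child $Y$. Both congruences in (L3) follow.

Moreover, each cell $C$ of depth $j$ satisfies
$$v_C-J=(n,0)+h(1,\beta_Y)+O(N\lambda_j),\qquad n\equiv2^{j-1}\!\!\pmod{2^j},\quad|h|\le\ell.\tag{8}$$
Here $h=n_cr$ in the middle rows and $h=n_Rr$ in row $0$. We have $h=0$ in the last row and for $T$, which we count as a cell of depth $\kappa$.

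**The endpoints at depth $j$.** Each endpoint $x$ of a cell $C$ creates an *inner point* $x+v_C$ and an *outer point* $x+J$. Choose the endpoints one at a time so that both new points are:

1. admissible;
2. $2w_j/N^3$-separated modulo $1$ from all earlier points, including the inherited ones;
3. $2r/N^2$-separated modulo $r$ from all earlier points in the same child, after reducing all points modulo $P$.

To see that this is possible, note that a point created at depth $i\le j$ lies within $O(w_i)$ of its block, modulo $1$. Each block has $O(N)$ cells. So every interval of length $w_j$ contains $O(N)$ earlier points modulo $1$.

A window has length of order $w_j/N$, which is much larger than $r$. The three conditions exclude fractions $O(N^{-1/2})$, $O(1/N)$ and $O(1/N)$ of it. An allowed choice therefore exists.

**Matching the jets at depth $j$.** The function $\Phi_{j-1}$ has period $2^{j-1}$. Modulo this period, the inner and outer points of a cell lie within $O(w_j)$ of its block $Y$, where $|\Phi_{j-1}'-\beta_Y|\lesssim\Lambda_{j-1}w_j$.

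By (8), the values of $\tau_{v_C}\Phi_{j-1}$ and $\tau_J\Phi_{j-1}$ at an endpoint therefore differ by
$$O(\Lambda_{j-1}w_j\ell+N^8\cdot N\lambda_j)=O(N^9\lambda_j).$$
Their derivatives differ by $O(\Lambda_{j-1}w_j)$.

Remove both differences by adding a bump of radius $w_j/N^3$ at the inner point, repeated with period $2^j$. By (8), it misses the corresponding outer point. By condition 2, it misses all other points chosen so far and all other bumps of this depth. By (4), its second derivative is
$$O\big(N^{15}\lambda_j/w_j^2+N^3\Lambda_{j-1}\big)=O(N^{15.5}\Lambda_{j-1}).$$
The resulting function $\Phi_j$ satisfies (5) and keeps every jet fixed earlier.

**Conclusion.** Set $\Phi=\Phi_\kappa$. As marks of the children, take their endpoints and all inherited, inner and outer points, repeated with period $P$. Then (L2) holds.

The inherited points lie in distinct children modulo $P$. By (8), so do the two points created by one endpoint. Conditions 1 and 3 thus show that each child's marks avoid its work interval and are $1/N^2$-separated modulo $1$ in its frame.

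On a child, $|\Phi'-\beta_*|\lesssim\Lambda_\kappa\ell$. In the child's frame, $\Phi$ therefore has derivative $O(N^4)$ and value $O(N^8)$, both below $(N^2)^5$. So the children are standard of level $N^2$. ∎

#### Step 4: A first zone with generic moves

The moves of a standard zone satisfy linear relations. We now simulate them with $M+5$ moves that can be chosen outside any given null set $\mathcal Z$. In order, these are
$$\omega,\quad G_0,\quad S,\quad G_1,\dots,G_M,\quad X,\quad J,\qquad\text{where }G_i=G_0+De_i.$$
By Fubini's theorem, we can fix a $D$ that satisfies Lemma 4 and over which the slice of $\mathcal Z$ is null. Take a large level $N=N_0$ and put $n_*=\lceil N^{1/3}\rceil$. Replace the parameter $X$ by
$$y=X+10\omega+RS+G_0+n_*\sum_{i=0}^MG_i,$$
where $R$ is the number defined in Step 3. This change of parameters preserves null sets.

Write $y=P\rho(1,\beta)$ and $b=\omega^1$. We restrict the parameters to the nonempty open set on which
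$$\tfrac12N^{-\mu}<\rho<N^{-\mu},\qquad|\beta|<1,\qquad|b/\rho-4N^2-\tfrac12|<\tfrac14,$$
$$N<S^1<2N,\qquad N^2<G_0^1<2N^2,\qquad-3N^3<J^1<-2N^3,$$
and the second coordinates of $\omega$, $S$, $G_0$ and $J$ lie in $(0,bN^{-3})$. The zone has $I=[-3N^3,2N^3]$, $W=[0,N^3]$ and no marks.

Its children are the translates of $[0,b]$, with frame parameters $\rho$, $\beta$ and $K_0=1/(2\rho^2)$. By Lemma 4, they have standard moves of level $N$ of the form $\gamma_c'=y+Dq_c$, with $q_0=0$ and $|q_c|\lesssim N^{1/4}$.

For each $c$, form a word containing $G_i$ exactly $n_*+q_{c,i}$ times for $i\ge1$, and $G_0$ exactly $n_*-\sum_iq_{c,i}$ times. All these words have length $(M+1)n_*$. Word $c$ sums to $n_*\sum_iG_i+Dq_c$.

Use one cell for each $(c,i)\neq(0,0)$ with $0\le c\le R$ and $0\le i\le(M+1)n_*+1$, and define successors as in Step 3. The middle rows of column $c$ spell word $c$. In the first and last rows the move is $S$, except in column $R$, where it is $G_0$ and $X$ respectively.

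Let $v_C$ be the sum of the moves through the exit. Let $C$ be $[-12b,-6b]-v_C$, extended by margins in the windows of Step 3 with $\varepsilon=bN^{-1/2}$. Place windows of length $\varepsilon$ for the endpoints of $T$ inside the last tenths of $[0,b]$ and $[2b,3b]$.

Cell $(c,i)$ lies at $cS^1+iG_0^1+O(N^{1/3})$. So the cells are disjoint and lie in $W$, to the right of $T$. The definition of $y$ gives
$$cS+G_0+v_{(c,1)}=\gamma_c'-10\omega.$$
Conditions (L1), (L3) and (L4) follow.

There are $O(N^{1/3})$ inner and outer points. After reduction to $[0,b)$, they must avoid the child's work interval. They must also be $\rho/N$-separated modulo $\rho$ from each other and from $0$ and $b$.

For the two points of a single endpoint, the difference is $v_C^1-J^1$ reduced modulo $b$, or that number minus $b$. Separating all such pairs excludes a fraction $O(N^{-2/3})$ of the values of $J^1$. We fix the other parameters so that the slice of $\mathcal Z$ in $J$ is null. We then choose $J$ outside both exceptional sets.

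Now choose the endpoints one at a time. The work interval excludes a fraction $O(N^{-1/4})$ of each window, and earlier points exclude a fraction $O(N^{-2/3})$. So a valid choice exists.

Finally, let $\Phi$ be the linear function with $\tau_\omega\Phi=\Phi$, plus $b$-periodic bumps at the inner points that enforce (L2). These bumps have height $O(N^{1/3})$ and zero derivative at their centers. The children's jets are therefore below $N^5$ in their frames, and the children are standard of level $N_0$.

#### Step 5: The limit

Apply Lemma 5 repeatedly, always choosing layouts periodically. Counting the children from Step 4 as generation zero, the zones of generation $n$ have level $N_n=N_0^{2^n}$. Their frames satisfy
$$\rho\le N_n^{-\mu},\qquad K=K_n\le K_0N_n^E.$$
Give these zones their initial fillings and apply Lemma 3 upward. This produces a function $F_n$ on the first zone.

In the original coordinates, the defect is $O(K_nN_n^{8-2\mu})$, which tends to zero. Since Lemma 3 only translates pieces, $F_n'$ has Lipschitz constant at most $K_{n+1}$.

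On a zone of generation $n$, compare the initial filling with the one assembled from its children's initial fillings. By Lemma 5, all derivatives in both are within $O(K_{n+2}N_n^{-\mu})$ of the slope $\beta$ of the zone's frame. The assembly rules above this generation are the same for $F_n$ and $F_{n+1}$. Hence
$$\|F_{n+1}'-F_n'\|_\infty\lesssim K_{n+2}N_n^{-\mu},\qquad\operatorname{Lip}(F_{n+1}'-F_n')\lesssim K_{n+2}.$$
Interpolating between these bounds gives
$$\|F_{n+1}'-F_n'\|_{C^\alpha}\lesssim K_{n+2}N_n^{-\mu(1-\alpha)}\le K_0N_n^{4E-\mu(1-\alpha)}.$$
This is summable by (3). Since $F_n(s)=\Phi(s)$ for all $n$, the functions $F_n$ converge in $C^{1,\alpha}(I)$ to a function $F$.

There are finitely many moves, so (2) shows that each $x\in I$ has a move $\gamma$ with $x+\gamma\in I$ and $F(x)=\tau_\gamma F(x)$. Let $\pi(x)$ be the index of the first such move. Each move is valid on a closed set, so $\pi$ is Borel.

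Near the left end of $I$ we have $F=\tau_\omega F$, and near the right end we have $F=\tau_JF$. Extend $F$ to $\mathbb R$ by these two equations, and let $\pi$ play $\omega$ to the left of $I$ and $J$ to its right. The extension is $C^{1,\alpha}$ with bounded derivative. Every orbit moves monotonically toward $I$, enters it and stays there.

The moves lie outside the arbitrary null set $\mathcal Z$. This proves Proposition 1. ∎
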